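\documentclass[final,leqno]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\iunit}{{\mathfrak i}}

\title{A short proof of the quadraticization theorem for algebraic $\top$-Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iannazzo, Meini and Poloni proved that an algebraic $\top$-Riccati equation with a non-critical $\top$-palindromic pencil has a stabilizing solution if and only if a certain quadratic matrix equation has a solution of spectral radius less than one, and that the second solution contains the first as a block. We give a short, self-contained proof, consisting of a substitution, a homogeneous Stein equation and a rank bound. It assumes only that the pencil is regular. Under this assumption, it also gives a bijection between the solutions of the two equations whose spectra are finite and reciprocal-free.
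\end{abstract}

\section{Introduction}

This note is about the Nonsymmetric Algebraic $\top$-Riccati equation ($\top$-NARE)
\begin{equation}\label{eq:tnare}
\mathcal R(X):=DX+X^\top A-X^\top BX+C=0,
\end{equation}
with real $n\times n$ coefficients $A,B,C,D$ and unknown $X\in\C^{n\times n}$. The symbol $\top$ means transposition without conjugation.

Solvability of \eqref{eq:tnare} is related to neutral subspaces in \cite{ikr}, and minimal nonnegative solutions are the subject of \cite{bp}. In \cite{bimp} the solutions are linked to the deflating subspaces of the $\top$-palindromic pencil
\begin{equation}\label{eq:phi}
\varphi(z)=\M+z\M^\top,\qquad \M=\begin{bmatrix}C&D\\A&-B\end{bmatrix}.
\end{equation}
Iannazzo, Meini and Poloni \cite{imp} turn this pencil into a quadratic matrix polynomial $\mathcal Q(z)$, as had been done for ordinary Riccati equations in \cite{ram,bmp}. They prove that, when $\varphi(z)$ is nonsingular on the unit circle, \eqref{eq:tnare} has a stabilizing solution $S$ exactly when the matrix equation defined by $\mathcal Q(z)$ has a solution $G$ of spectral radius less than one. In that case the first block column of $G$ is zero and $S$ is its upper right block, so that $S$ can be sought by Cyclic Reduction. This result, \cite[Theorem~11]{imp}, is the one we reprove. The paper \cite{imp} does not single out a main theorem; we take this one, which is its only necessary and sufficient condition for solvability of \eqref{eq:tnare} and has its longest proof.

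The only earlier proof known to us is the original one. To construct $G$ from $S$, it passes through a discrete-time Riccati equation from \cite{bimp}. For the converse, it infers the zero block column of $G$ from the location of the eigenvalues of $\mathcal Q(z)$ and a similarity transformation. It then factors $\mathcal Q(z)$, converts the factorization into a deflating subspace of $\varphi(z)$, and invokes the isotropy theorem \cite[Theorem~3.3]{m4} by way of \cite{bimp}. A separate lemma shows that $D^\top-B^\top S$ is invertible.

Our proof uses isotropy \emph{before} anything is known about the shape of $G$. The quadratic equation itself forces the columns of a $2n\times 2n$ matrix, read off from $G$, to span an isotropic subspace. This single fact gives both the vanishing of the leading block of $G$ and the Riccati equation. No count of the eigenvalues in the unit disk, factorization of $\mathcal Q(z)$, or result of \cite{bimp,imp,m4} is needed, and it suffices that $\varphi(z)$ be regular.

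Section~\ref{sec:prel} sets the notation and proves the one lemma that we need. The theorem is proved in Section~\ref{sec:qua}. Section~\ref{sec:cri} discusses its hypotheses and extends it to finite reciprocal-free spectra, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prel}

A matrix polynomial $P(z)=P_0+\dots+z^dP_d$ of size $m$ is \emph{regular} if $\det P(z)\not\equiv0$. Its eigenvalues are then the zeros of $\det P(z)$, together with $\infty$ counted $dm-\deg\det P(z)$ times. The pencil $\varphi(z)$ is \emph{non-critical} if $\det\varphi(z)\neq0$ for $|z|=1$; in particular, a non-critical pencil is regular. We write $\rho(\cdot)$ for the spectral radius.

For $X\in\C^{n\times n}$ put
\[
U_X=\begin{bmatrix}I\\X\end{bmatrix},\qquad
L_X=\begin{bmatrix}-X^\top\\I\end{bmatrix},\qquad
N_X=D^\top-B^\top X,
\]
so that $\mathcal R(X)=U_X^\top\M U_X$. As observed in \cite{bimp}, a solution $X$ of \eqref{eq:tnare} satisfies
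\begin{equation}\label{eq:graph}
\M U_X=L_X(A-BX),\qquad \M^\top U_X=L_XN_X.
\end{equation}
Indeed, the lower block rows hold for every $X$, and the upper ones say that $\mathcal R(X)=0$ and $\mathcal R(X)^\top=0$. Thus $\varphi(z)U_X=L_X\alpha_X(z)$, where
\[
\alpha_X(z)=A-BX+zN_X.
\]
If $\varphi(z)$ is regular, then so is $\alpha_X(z)$, because $\varphi(z)U_X$ has rank $n$ whenever $\varphi(z)$ is invertible.

The eigenvalues of $\alpha_X(z)$ are all finite exactly when $N_X$ is invertible, and then they are the eigenvalues of
\[
W_X=-N_X^{-1}(A-BX).
\]
The solution $X$ is \emph{stabilizing} if all eigenvalues of $\alpha_X(z)$ lie in the open unit disk, that is, if $N_X$ is invertible and $\rho(W_X)<1$.

The following lemma is a form of the isotropy theorem of Mackey, Mackey, Mehl and Mehrmann \cite[Theorem~3.3]{m4}, combined with the classical bound on the dimension of an isotropic subspace. The argument through a Stein equation is standard in the theory of Riccati equations (see, e.g., \cite{lr}). What matters for us is that $V$ need not have full column rank.

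\begin{lemma}\label{lem:iso}
Let $\varphi(z)$ be regular. If $V\in\C^{2n\times m}$ and $G\in\C^{m\times m}$ satisfy $\M V+\M^\top VG=0$ and $\rho(G)<1$, then
\[
V^\top\M V=0\qquad\text{and}\qquad \rank V\le n.
\]
\end{lemma}

\begin{proof}
Let $K=V^\top\M V$. Multiplying the hypothesis by $V^\top$ gives $K=-K^\top G$, whose transpose is $K^\top=-G^\top K$. Hence
\begin{equation}\label{eq:stein}
K=G^\top KG.
\end{equation}
Iterating, $K=(G^k)^\top KG^k\to0$, so $K=0$ and $V^\top\varphi(z)V=K+zK^\top=0$. Choose $z$ with $\varphi(z)$ invertible. The range of $\varphi(z)V$ lies in the kernel of $V^\top$, and therefore $\rank V\le 2n-\rank V$.
\end{proof}

\section{Quadraticization}\label{sec:qua}

Let $J_0=\begin{bsmallmatrix}0&I\\0&0\end{bsmallmatrix}$ and $J_1=\begin{bsmallmatrix}0&0\\I&0\end{bsmallmatrix}$, with blocks of size $n$. The quadraticization of \cite{imp} is
\[
\mathcal Q(z)=\varphi(z)(J_0+zJ_1)=\mathcal A_{-1}+z\mathcal A_0+z^2\mathcal A_1.
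\]
Its coefficients are
\begin{gather*}
\mathcal A_{-1}=\M J_0=\begin{bmatrix}0&C\\0&A\end{bmatrix},\qquad
\mathcal A_1=\M^\top J_1=\begin{bmatrix}A^\top&0\\-B^\top&0\end{bmatrix},\\
\mathcal A_0=\M J_1+\M^\top J_0=\begin{bmatrix}D&C^\top\\-B&D^\top\end{bmatrix},
\end{gather*}
and the corresponding matrix equation, in the unknown $Z\in\C^{2n\times2n}$, is
\begin{equation}\label{eq:qme}
\mathcal F(Z):=\mathcal A_{-1}+\mathcal A_0Z+\mathcal A_1Z^2=0.
\end{equation}
The next statement is \cite[Theorem~11]{imp}, with ``regular'' in place of ``non-critical'' and with uniqueness made explicit.

\begin{theorem}\label{thm:main}
Let $\varphi(z)$ be regular. The spectrum of $\mathcal Q(z)$ is obtained from that of $\varphi(z)$ by adding $0$ and $\infty$, each $n$ times. The $\top$-NARE \eqref{eq:tnare} has a stabilizing solution $S$ if and only if \eqref{eq:qme} has a solution $G$ with $\rho(G)<1$. When they exist, $S$ and $G$ are unique, and
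\begin{equation}\label{eq:G}
G=\begin{bmatrix}0&S\\0&W_S\end{bmatrix},\qquad
W_S=-(D^\top-B^\top S)^{-1}(A-BS).
\end{equation}
\end{theorem}

\begin{proof}
The claim on the spectrum follows from $\det\mathcal Q(z)=(-z)^n\det\varphi(z)$, which also gives $4n-\deg\det\mathcal Q(z)=n+(2n-\deg\det\varphi(z))$.

For any $Z$, with $n\times n$ blocks $Z_{ij}$, the formulas for the coefficients give
\begin{equation}\label{eq:sub}
\mathcal F(Z)=\M V+\M^\top VZ,\qquad
V:=J_0+J_1Z=\begin{bmatrix}0&I\\Z_{11}&Z_{12}\end{bmatrix}.
\end{equation}
If $Z_{11}=0$ and $Z_{12}=S$ solves \eqref{eq:tnare}, then $V=U_S\begin{bmatrix}0&I\end{bmatrix}$, and by \eqref{eq:graph} this becomes
\begin{equation}\label{eq:red}
\mathcal F(Z)=L_S\begin{bmatrix}N_SZ_{21}&\ \ A-BS+N_SZ_{22}\end{bmatrix}.
\end{equation}

Let $S$ be a stabilizing solution. By \eqref{eq:red}, the matrix $G$ in \eqref{eq:G} solves \eqref{eq:qme}, and $\rho(G)=\rho(W_S)<1$.

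Now let $G$ be any solution of \eqref{eq:qme} with $\rho(G)<1$, and put $S=G_{12}$. By \eqref{eq:sub}, Lemma~\ref{lem:iso} applies to $V=\begin{bsmallmatrix}0&I\\G_{11}&S\end{bsmallmatrix}$. Since $\rank V=n+\rank G_{11}$, we get $G_{11}=0$. Since the $(2,2)$ block of $V^\top\M V$ is $\mathcal R(S)$, we get $\mathcal R(S)=0$. Hence \eqref{eq:red} holds for $Z=G$, and its lower block row gives
\[
N_SG_{21}=0,\qquad \alpha_S(z)=N_S(zI-G_{22}).
\]
As $\alpha_S(z)$ is regular, $N_S$ is invertible. So $G_{21}=0$ and $G_{22}=W_S$, which is \eqref{eq:G}, and $S$ is stabilizing because $\rho(W_S)=\rho(G)<1$.

Finally, let $S$ and $T$ be stabilizing solutions. By \eqref{eq:graph}, Lemma~\ref{lem:iso} applies to $\begin{bmatrix}U_S&U_T\end{bmatrix}$ and $\diag(W_S,W_T)$. The first matrix has rank $n+\rank(T-S)$, so $T=S$. By \eqref{eq:G}, the matrix $G$ is unique as well.
\end{proof}

Since the coefficients are real, the conjugates of $S$ and $G$ have the same defining properties, so both matrices are real. For non-critical pencils, uniqueness and reality of $S$ were already shown in \cite[Section~3]{bimp}.

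\section{Critical eigenvalues}\label{sec:cri}

Regularity cannot be dropped from Theorem~\ref{thm:main}: if $\M=0$, every matrix solves \eqref{eq:qme}. Non-criticality, on the other hand, follows from regularity and the existence of $S$ or $G$. Indeed, \eqref{eq:graph} gives
\[
\begin{bmatrix}I&S^\top\\0&I\end{bmatrix}\varphi(z)\begin{bmatrix}I&0\\S&I\end{bmatrix}
=\begin{bmatrix}0&(I-zW_S)^\top N_S^\top\\N_S(zI-W_S)&-B-zB^\top\end{bmatrix},
\]
which is invertible for $|z|=1$. Thus the weaker hypothesis yields no new stabilizing solutions, but it removes the need to check non-criticality beforehand.

If that check is made with \cite[Theorem~3]{imp}, some care is required. Conditions 2 and 3 there ask that $B$ and $C$ be symmetric positive semidefinite and that the first, respectively the second, block row of $\varphi(z)$ have full rank for $|z|=1$. Neither is sufficient alone. For $n=1$, $A=-1$ and $D=1$, the choice $(B,C)=(0,1)$ satisfies the former and $(B,C)=(1,0)$ the latter, while $\det\varphi(z)=(1-z)^2$ in both cases.

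Our proof also applies to solutions that are not stabilizing. A subset of $\C$ is \emph{reciprocal-free} if $\lambda\mu\ne1$ for all its elements $\lambda,\mu$, distinct or not.

\begin{theorem}\label{thm:rf}
Let $\varphi(z)$ be regular. The map $X\mapsto\begin{bsmallmatrix}0&X\\0&W_X\end{bsmallmatrix}$ is a bijection from the solutions $X$ of \eqref{eq:tnare} for which the eigenvalues of $\alpha_X(z)$ are finite and form a reciprocal-free set, onto the solutions of \eqref{eq:qme} with reciprocal-free spectrum.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:iso}, the assumption $\rho(G)<1$ serves only to deduce $K=0$ from \eqref{eq:stein}. The linear map $K\mapsto G^\top KG$ has matrix $G^\top\otimes G^\top$, whose eigenvalues are the products of two eigenvalues of $G$. Hence the lemma also holds when the spectrum of $G$ is reciprocal-free.

The spectrum of $\begin{bsmallmatrix}0&X\\0&W_X\end{bsmallmatrix}$ is that of $W_X$ together with $0$, so one is reciprocal-free if and only if the other is. The two implications in the proof of Theorem~\ref{thm:main} therefore remain valid with this property in place of spectral radius less than one. They show that the map is well defined and surjective, and it is clearly injective.
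\end{proof}

Here the pencil may be critical. For $n=1$, $A=B=1$ and $C=D=-1$, we have $\det\varphi(z)=2(1+z^2)$, and Theorem~\ref{thm:rf} covers both solutions $X=\pm\iunit$, for which $W_X=\mp\iunit$.

\section{Conclusions}\label{sec:con}

For a regular pencil, the quadraticization theorem of \cite{imp} reduces to the substitution \eqref{eq:sub} and Lemma~\ref{lem:iso}. The spectral hypothesis enters the correspondence between solutions only through the Stein equation \eqref{eq:stein}, which explains why it extends to finite reciprocal-free spectra. The convergence and accuracy of the algorithms in \cite{imp} are separate questions, not addressed here.

\end{document}
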